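# Sparse Strong Observability of Sampled Plants: Exact Conditions and Sensor Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the state of a continuous-time linear plant can be reconstructed from its samples while an adversary corrupts $r$ actuators and $s$ sensors. The plant is strictly proper and noise-free, and the corrupted commands pass through a zero-order hold. In the first part, we give a necessary and sufficient condition for the sampled plant to be sparse strongly observable, assuming that the continuous-time eigenvalues are linearly independent over $\mathbb Q$. The condition involves only the DC gain and a dimension count on invariant subspaces. It is valid outside a countable set of sampling periods, and at every rational period if the plant matrices are rational. In the second part, we study plants whose characteristic polynomial is irreducible over the field generated by their entries. For the same periods, $2r+2s+\delta+1$ linearly independent sensors determine the sampled state trajectory up to a constant, where $\delta$ is the number of independent rational relations among the eigenvalues. Almost every strongly connected network with a self-loop at each node is of this kind with $\delta=0$, however narrow its vertex cuts. Finally, for sparsity patterns with a free diagonal, we give an exact graph test for generic sparse strong observability after sampling.

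## 1 Introduction

In a Cyber-Physical System (CPS), the physical process evolves in continuous time, whereas a network intruder alters digital commands and readings. Recovering the state in spite of such alterations is known as secure state estimation. Fawzi et al. [2] determined when this is possible under sensor attacks. Showkatbakhsh et al. [1] treated attacks on $r$ actuators and $s$ sensors together. Building on strong observability [3], they proved that the state of a discrete-time system can be reconstructed, possibly with delay, exactly when the system is $(2r,2s)$-sparse strongly observable.

The case study in [1] is a chemical plant that is displayed as a continuous-time sparsity pattern and then discretized with a zero-order hold. This suggests the question addressed here: *which continuous-time plants, and which patterns, are sparse strongly observable after sampling?*

One line of work describes invertibility and strong observability of structured systems through vertex-disjoint paths [4, 5]. It concludes that an adversary can hide behind a small vertex cut [6, 7]. These results treat the entries of the model as independent parameters, which the entries of a sampled model are not. Section 5 shows that the continuous-time pattern can mislead in both directions.

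A second line of work concerns the zeros of sampled systems. Åström et al. [8] and Hayakawa et al. [9] described their limits under fast sampling, and Grizzle and Shor [10] studied the structure at infinity. It is also classical that a generic unstructured system with more outputs than inputs has no zeros [11]. These results do not decide whether a given non-square plant or pattern is free of zeros at a given period, and we are not aware of an earlier criterion in terms of the continuous-time data.

The closest work on security is that of Naghnaeian et al. [12]. They sample the sensors so often that an observability matrix has full rank within each hold interval. The only possible non-minimum-phase zero is then $z=1$, and it admits no unbounded stealthy attack. For the plants of Section 4.1, we reach such a conclusion with no oversampling. Conversely, Kim et al. [13] construct stealthy attacks on sampled systems with redundant actuation.

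We make three contributions.

- For plants with rationally independent eigenvalues, we characterize sparse strong observability after sampling, for all but countably many periods. When the condition holds, the delay allowed in [1] is unnecessary (Theorem 1).
- For irreducible plants, and again for all but countably many periods, we show that $2r+2s+\delta+1$ independent sensors leave only a constant ambiguity. The count is optimal when $\delta=0$, there are at least $2r$ actuators, and the order exceeds $4r$ (Theorem 2).
- For patterns with a free diagonal, we give an exact graph test, valid at each period for almost all parameter values (Theorem 3).

The main observation is that sampling replaces the identity in the pencil $\sigma I-A$ by a matrix that commutes with $A$ and has transcendental eigenvalues. The rewriting itself is the delta-operator form [15]. Our use of algebraic independence together with supermodular set functions follows the theory of mixed matrices [14].

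Section 2 states the problems. Section 3 proves the characterization, and Section 4 applies the same tools to the number and placement of sensors. Section 5 contains examples and Section 6 concludes.

## 2 Problem Definition

### 2.1 Notation

Subspaces are taken in $\mathbb C^n$, and *invariant* means invariant under $A$. For $X\subseteq\{1,\dots,n\}$, we write $\overline X$ for its complement and $\mathbb C^X$ for the vectors supported on $X$. The submatrix of $M$ with rows $I$ and columns $J$ is $M_{I,J}$, and a dot stands for all indices. A subspace is *defined over* a field $F\subseteq\mathbb C$ if it has a basis in $F^n$. The algebraic closure of $F$ in $\mathbb C$ is $F^{\rm a}$. "Almost every" refers to Lebesgue measure.

### 2.2 System and Attack Model

The plant is $\dot x=Ax+Bu_S$, $y_S=Cx$, with $n$ states, $m$ inputs and $p$ outputs. The matrices are real and $B$ has full column rank. With a zero-order hold and a sampler of period $h>0$, the attacked system is

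$$
\begin{aligned}
x(t+1)&=e^{Ah}x(t)+\Phi B\,\big(u(t)+w(t)\big),\qquad \Phi:=\int_0^h e^{A\tau}d\tau,\\
y(t)&=Cx(t)+a(t).
\end{aligned}\tag{1}
$$

The estimator knows $u$ and $y$, and the adversary chooses $w$ and $a$.

**Assumption 1 (Attack).** The signals $w$ and $a$ are arbitrary, but are supported on fixed unknown sets of at most $r$ inputs and $s$ outputs.

**Assumption 2 (Spectrum).** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are distinct and nonzero.

By Assumption 2, the invariant subspaces are the spans of sets of eigenvectors. An *explanation* of the data $(u,y)$ on a time window is a real triple $(x,w,a)$ that satisfies (1) and Assumption 1.

An *$(r,s)$-selection* $\Gamma$ consists of a set $\Gamma_u$ of at most $r$ inputs and a set $\Gamma_y$ of at least $p-s$ outputs. We write

$$
B_\Gamma:=B_{\cdot,\Gamma_u},\qquad C_\Gamma:=C_{\Gamma_y,\cdot},\qquad \mathcal B:=\operatorname{im}B_\Gamma,\qquad \mathcal K:=\ker C_\Gamma .
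$$

A sequence of states is *stealthy* for $\Gamma$ if it satisfies

$$
x(t)\in\mathcal K,\qquad x(t+1)-e^{Ah}x(t)\in\Phi\mathcal B. \tag{2}
$$

An infinite stealthy sequence is a *stealthy trajectory*. We allow complex sequences, since their real and imaginary parts are stealthy too.

We call $\Gamma$ *strongly observable* if the subsystem $(e^{Ah},\Phi B_\Gamma,C_\Gamma)$ is, that is, if its only stealthy trajectory is zero. As in [1], the sampled plant is *$(r,s)$-sparse strongly observable* if every $(r,s)$-selection is strongly observable.

We use two known facts.

**(F1)** The first term of a stealthy sequence with $n$ terms also starts a stealthy trajectory. Indeed, the subspaces of first terms of $k$-term stealthy sequences decrease with $k$, and they are constant from the first repetition on.

**(F2)** The differences between the state sequences of two explanations of common data are exactly the real stealthy sequences of $(2r,2s)$-selections [1]. One direction follows by subtraction. For the other, let $x$ be stealthy with input $w$. Split $w=w'-w''$ and $Cx=a''-a'$ by coordinates into admissible attacks. Then $(x,w',a')$ and $(0,w'',a'')$ both explain $u=-w''$, $y=a''$.

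**Problem 1 (Conditions).** Characterize sparse strong observability of (1) in terms of $A$, $B$ and $C$.

**Problem 2 (Sensor design).** Determine how many sensors are needed, and how the answer depends on the interconnection graph of the plant.

## 3 Conditions for Secure State Estimation After Sampling

In this section we solve Problem 1 for nonresonant plants. Throughout the paper, $F$ is the field generated over $\mathbb Q$ by the entries of $A$, $B$ and $C$.

**Definition 1 (Resonances).** For an invariant subspace $\mathcal X$, let $\rho(\mathcal X)$ be the dimension of the $\mathbb Q$-span of the eigenvalues of $A|_{\mathcal X}$. Put $\delta:=n-\rho(\mathbb C^n)$. The plant is *nonresonant* if $\delta=0$, in which case $\rho(\mathcal X)=\dim\mathcal X$ for all invariant $\mathcal X$.

**Definition 2 (Regular period).** A period $h$ is *regular* if, whenever $(\lambda_i)_{i\in I}$ is linearly independent over $\mathbb Q$, the numbers $(e^{\lambda_ih})_{i\in I}$ are algebraically independent over $F$ (equivalently, over $F^{\rm a}$).

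**Lemma 1.** *All but countably many periods are regular. If $A$, $B$ and $C$ have algebraic entries, every algebraic $h>0$ is regular.*

The proof is in the Appendix.

For regular $h$ we have $e^{\lambda_ih}\ne\pm1$. Hence $\Theta:=\Phi^{-1}$ exists. It has the same eigenvectors as $A$, with eigenvalues $\theta_i=\lambda_i/(e^{\lambda_ih}-1)$. Since $e^{Ah}=I+\Phi A$, condition (2) becomes

$$
x(t)\in\mathcal K,\qquad \Theta\big(x(t+1)-x(t)\big)-Ax(t)\in\mathcal B. \tag{3}
$$

For any pair of subspaces $(\mathcal K,\mathcal B)$, define the *excess* of an invariant subspace $\mathcal X$ by

$$
\operatorname{ex}(\mathcal X):=\dim(\mathcal X\cap\mathcal K)+\dim(\mathcal X\cap\mathcal B)-\rho(\mathcal X).
$$

It compares the degrees of freedom of the adversary in $\mathcal X$ with the number of independent exponentials that the adversary has to match.

**Lemma 2.** *Let $h$ be regular and let $\mathcal K,\mathcal B$ be any subspaces defined over $F$. Let $0\neq x\in\mathcal K$, and let $\mathcal X$ be the smallest invariant subspace containing $x$.*

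*(a) If $\Theta x\in\mathcal B$, then $\operatorname{ex}(\mathcal X)\ge1$.*

*(b) If $(\zeta\Theta-A)x\in\mathcal B$ for some complex $\zeta\ne0$, then $\operatorname{ex}(\mathcal X)\ge0$.*

**Proof.** Use coordinates in an eigenbasis with entries in $F^{\rm a}$. Then $\mathcal X=\mathbb C^I$, where $I$ is the support of $x$. Let $b=\Theta x$ in case (a) and $b=(\zeta\Theta-A)x$ in case (b). In both cases $b\in\mathcal X\cap\mathcal B$.

Put $k=\dim(\mathcal X\cap\mathcal K)$ and $l=\dim(\mathcal X\cap\mathcal B)$. Both intersections have bases over $F^{\rm a}$. Expand $x$ and $b$ in these bases, and rescale so that one coefficient of $x$ equals $1$. The remaining coefficients generate a field $L$ of transcendence degree at most $k+l-1$ over $F^{\rm a}$. This field contains all entries of $x$ and $b$.

For $i\in I$, we have $\theta_i=b_i/x_i\in L$ in case (a), and $\theta_i=(b_i/x_i+\lambda_i)/\zeta\in L(\zeta)$ in case (b). Since $e^{\lambda_ih}=1+\lambda_i/\theta_i$, regularity shows that these numbers generate an extension of transcendence degree at least $\rho(\mathcal X)$. Thus $\rho(\mathcal X)\le k+l-1$ in case (a), and $\rho(\mathcal X)\le k+l$ in case (b). ∎

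**Corollary 1.** *Let $h$ be regular, and suppose that $\operatorname{ex}(\mathcal X)<0$ for every invariant $\mathcal X$ with $\mathcal X\cap\mathcal K\ne0$. Then each stealthy sequence is determined by its first term. The stealthy trajectories therefore form a finite-dimensional space, and the time shift on this space has no eigenvalue other than $1$.*

**Proof.** If $x(t)=0$, then (3) gives $\Theta x(t+1)\in\mathcal B$, so $x(t+1)=0$ by Lemma 2(a). An eigenvector of the shift has the form $z^tx$ with $x\neq0$. For it, (3) gives $((z-1)\Theta-A)x\in\mathcal B$, so $z=1$ by Lemma 2(b). ∎

We can now state the main result.

**Theorem 1.** *Let the plant be nonresonant and let $h$ be regular. A selection $\Gamma$ is strongly observable if and only if both of the following hold.*

**(E)** *No equilibrium is hidden: $C_\Gamma A^{-1}B_\Gamma$ has full column rank.*

**(S)** *There is a surplus of sensors: every invariant subspace $\mathcal X$ on which $C_\Gamma$ is not injective satisfies*

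$$
\dim(C_\Gamma\mathcal X)>\dim(\mathcal X\cap\operatorname{im}B_\Gamma).
$$

*Hence the state can be reconstructed under Assumption 1 if and only if (E) and (S) hold for all $(2r,2s)$-selections. In that case the last $n$ samples determine the current state.*

**Remark 1.** Continuous-time zeros away from the origin do not appear in the conditions. Suppose, for instance, that $n\ge2$ and $\Gamma_u$ is one input from which the plant is controllable. Then (S) only says that $(A,C_\Gamma)$ is observable and $\operatorname{rank}C_\Gamma\ge2$, however many zeros the retained transfer functions share.

**Remark 2.** The verdict of Theorem 1 is wrong for at most finitely many periods in any bounded interval. Strong observability amounts to $\operatorname{rank}[\mathcal O\ \ \mathcal N]=n+\operatorname{rank}\mathcal N$, for the observability and invertibility matrices of [1]. Their entries are entire functions of $h$. Both ranks are therefore constant outside a locally finite set, whose complement contains regular periods.

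**Remark 3.** The theorem gives no uniform noise margin. For fixed $\sigma$ and $\zeta=\sigma h/(1-\sigma h/2)$, the expansion $\Theta=h^{-1}I-A/2+O(h)$ gives

$$
\zeta\Theta-A=\frac{\sigma I-A}{1-\sigma h/2}+O(h^2).
$$

Under fast sampling, a continuous-time zero thus persists approximately, with a residual of order at most $h^2$.

**Proof of Theorem 1.** Condition (E) says that no nonzero $x\in\mathcal K$ has $Ax\in\mathcal B$. By (3), this means that there is no nonzero constant stealthy trajectory. Since $\dim C_\Gamma\mathcal X=\dim\mathcal X-\dim(\mathcal X\cap\mathcal K)$ and $\rho=\dim$, condition (S) is the hypothesis of Corollary 1.

We first prove sufficiency. If the space of stealthy trajectories were nonzero, the shift would have an eigenvector in it. By Corollary 1 this eigenvector is a constant trajectory, which (E) excludes.

We now prove necessity. We have already seen that (E) is necessary. Suppose that $\mathcal X$ violates (S), so that

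$$
k:=\dim(\mathcal X\cap\mathcal K)\ge1,\qquad \dim\mathcal X-\dim(\mathcal X\cap\mathcal B)\le k .
$$

Use eigenvector coordinates on $\mathcal X$. Let the $k$ columns of $Q$ be a basis of $\mathcal X\cap\mathcal K$. Let $P$ have kernel $\mathcal X\cap\mathcal B$ and exactly $k$ rows, adding zero rows if needed. Both matrices can be chosen over $F^{\rm a}$. The polynomial

$$
g(\tau):=\det\big(P\operatorname{diag}(\tau)\,Q\big)
$$

is either zero or homogeneous of degree $k$.

Let $\theta$ and $\lambda$ list the eigenvalues of $\Theta$ and $A$ on $\mathcal X$. If $g\neq0$, then $g(\theta)\ne0$, because the $\theta_i$ are algebraically independent over $F^{\rm a}$. This number is the coefficient of $\zeta^k$ in $g(\zeta\theta-\lambda)$. In either case, therefore, $g(\zeta\theta-\lambda)=0$ for some $\zeta\in\mathbb C$. We obtain a nonzero $x\in\mathcal X\cap\mathcal K$ with $(\zeta\Theta-A)x\in\mathcal B$. By (3), $(1+\zeta)^tx$ is a nonzero stealthy trajectory.

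The statement on reconstruction follows from the theorem of [1] quoted in the Introduction. Finally, consider two explanations of $n$ consecutive samples. Their state difference is stealthy by (F2), and its first term is zero by (F1). By Corollary 1 all its terms are zero, including the last. ∎

## 4 Sensor Design

We turn to Problem 2. Condition (S) ranges over $2^n$ subspaces. The next lemma lets us concentrate on one of them.

**Definition 3 (Irreducible plant).** The plant is *irreducible* if $n\ge2$ and the characteristic polynomial of $A$ is irreducible over $F$. Such a plant satisfies Assumption 2.

**Lemma 3.** *Let $\mathcal K,\mathcal B$ be subspaces defined over $F$. Among the invariant subspaces of maximal excess there is one, $\mathcal X^*$, that contains all the others. If the plant is irreducible, then $\mathcal X^*$ is $0$ or $\mathbb C^n$.*

The proof is in the Appendix.

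### 4.1 Irreducible Plants

For irreducible plants it is enough to count sensors, and resonances are allowed.

**Theorem 2.** *Let the plant be irreducible, let $C$ have full row rank, and let $h$ be regular. If*

$$
p\ \ge\ 2r+2s+\delta+1, \tag{4}
$$

*then the following hold for windows $\{0,\dots,T\}$ with $T\ge n-1$.*

1. *The state sequences of any two explanations of the same data differ by a constant vector.*
2. *If both explanations have $w(0)=0$, their state sequences coincide.*
3. *The sampled plant is $(2r,2s)$-sparse strongly observable if and only if every $(2r,2s)$-selection satisfies (E).*

*Conversely, if $\delta=0$, $m\ge2r$, $n>4r$ and (4) fails, then statements 1 and 2 fail on every such window.*

**Remark 4.** Statement 1 says that all increments of the state can be recovered. Statement 2 says that the state itself can be recovered if the actuators are known to be unattacked during the first hold interval. In both cases it suffices to find one explanation, for example by searching with the consistency test of [1].

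**Proof of Theorem 2.** Fix a $(2r,2s)$-selection. By (4),

$$
\dim\mathcal K+\dim\mathcal B\le n-(p-2s)+2r<n-\delta. \tag{5}
$$

Thus $\operatorname{ex}(\mathbb C^n)<0=\operatorname{ex}(0)$, and Lemma 3 gives $\mathcal X^*=0$. Every nonzero invariant subspace then has negative excess, so Corollary 1 applies.

We claim that every stealthy trajectory is constant. Otherwise the shift has a Jordan chain of length two at the eigenvalue $1$. This gives a stealthy trajectory $x_1+tx_0$ with $x_0,x_1\in\mathcal K$ and $x_0\ne0$. Equation (3) at $t=0$ and $t=1$ yields

$$
x_0\in\mathcal K_0:=\{x\in\mathcal K: Ax\in\mathcal B\},\qquad \Theta x_0\in\mathcal B_0:=A\mathcal K+\mathcal B .
$$

Both subspaces are defined over $F$. Rank–nullity for the map $\mathcal K\to\mathbb C^n/\mathcal B$ induced by $A$ gives

$$
\dim\mathcal K_0+\dim\mathcal B_0=\dim\mathcal K+\dim\mathcal B .
$$

Hence the pair $(\mathcal K_0,\mathcal B_0)$ also satisfies (5). By Lemma 3, its excess is negative on every nonzero invariant subspace. This contradicts Lemma 2(a) and proves the claim.

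By (F1) and Corollary 1, every stealthy sequence with at least $n$ terms is the beginning of a stealthy trajectory, and so is constant. With (F2), this proves statement 1. Statement 3 follows because (E) excludes exactly the nonzero constant stealthy trajectories. In statement 2, the constant difference $d$ satisfies $d=e^{Ah}d$, so $d=0$.

For the converse, take $|\Gamma_u|=2r$ and $|\Gamma_y|=\max(p-2s,0)\le2r$. Choose a subspace $\mathcal K'\subseteq\mathcal K$ of dimension $n-2r$, defined over $F$. For the pair $(\mathcal K',\mathcal B)$ we have $\operatorname{ex}(0)=\operatorname{ex}(\mathbb C^n)=0$, so the excess is never positive by Lemma 3. Lemma 2(a) gives $\mathcal K'\cap\Phi\mathcal B=0$, and therefore $\mathbb C^n=\mathcal K'\oplus\Phi\mathcal B$. Every real state in $\mathcal K'$ thus starts a real stealthy trajectory.

Since $2(n-2r)>n$, there is a real nonzero $x\in\mathcal K'$ with $e^{Ah}x\in\mathcal K'$. Start at $x$, apply zero input for one step, and continue stealthily. The resulting trajectory has $x(1)\ne x(0)$. Splitting it as in (F2) gives two explanations with $w(0)=0$ that violate statements 1 and 2. ∎

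To see how common irreducible plants are, consider a *pattern*, which declares each matrix entry either zero or free. Its graph has an edge $x_j\to x_i$ when $A_{ij}$ is free. Edges $u_j\to x_i$ and $x_j\to y_i$ are defined in the same way from $B$ and $C$.

**Proposition 1.** *Let $n\ge2$. Suppose that the pattern of $A$ is strongly connected, has at least one free diagonal entry, and admits a nonsingular matrix. For any fixed $B$ and $C$, almost every $A$ with this pattern gives an irreducible nonresonant plant.*

The proof is in the Appendix. For almost every such network and every regular period, sensors on any $2r+2s+1$ distinct nodes give statements 1 and 2 of Theorem 2. This remains true when a single node separates all actuators from all sensors.

### 4.2 Plants Given by a Pattern

We now drop strong connectivity. A set $X$ of states is *closed* if no edge leads from $X$ to a state outside $X$. In that case $\mathbb C^X$ is invariant. For sets of vertices $U$ and $W$, let $\nu(U,W)$ be the largest size of a matching formed by edges from $U$ to $W$.

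**Lemma 4.** *Suppose that all diagonal entries of $A$ are free, and fix $B$, $C$ and a selection. Almost every $A$ with the given pattern is nonresonant. If (S) holds on the subspaces $\mathbb C^X$ with $X$ closed, then for almost every $A$ it holds on all invariant subspaces.*

The proof is in the Appendix.

**Theorem 3.** *Fix any $h>0$ and a pattern in which the diagonal of $A$ is free and $B$ has full generic column rank. For almost all values of the free entries, a selection $\Gamma$ of the sampled plant is strongly observable if and only if both of the following hold.*

**(E′)** *There are $|\Gamma_u|$ vertex-disjoint paths from $\Gamma_u$ to $\Gamma_y$.*

**(S′)** *Every closed set $X$ with $\nu(X,\Gamma_y)<|X|$ satisfies*

$$
\nu(X,\Gamma_y)+\nu(\Gamma_u,\overline X)>|\Gamma_u| .
$$

*The sampled plant is thus generically $(r,s)$-sparse strongly observable exactly when all $(r,s)$-selections satisfy (E′) and (S′).*

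**Remark 5.** Suppose that the actuators act on distinct single nodes and the sensors read distinct single nodes. Then (S′) says that each closed set is either fully measured or contains more sensors of $\Gamma_y$ than actuators of $\Gamma_u$.

**Proof of Theorem 3.** For almost every $B$ and $C$, the rank of each submatrix is the size of a largest matching in its pattern [14]. Then

$$
\dim C_\Gamma\mathbb C^X=\nu(X,\Gamma_y),\qquad \dim(\mathbb C^X\cap\mathcal B)=|\Gamma_u|-\nu(\Gamma_u,\overline X).
$$

Thus (S′) is (S) restricted to closed sets. By Lemma 4, the two conditions are equivalent for almost every $A$.

By van der Woude's theorem [4], the generic rank of $C_\Gamma(\sigma I-A)^{-1}B_\Gamma$ is the largest number of vertex-disjoint paths from $\Gamma_u$ to $\Gamma_y$. The shift $A\mapsto A-\sigma I$ preserves the pattern, so $C_\Gamma A^{-1}B_\Gamma$ has the same generic rank. Hence (E) and (E′) are generically equivalent.

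By Theorem 1 and Lemma 1, the claimed equivalence holds for almost every plant at all but countably many periods. The Borel set of quadruples $(A,B,C,h)$ at which it fails is therefore null. For $c>0$, the map $(A,B,C,h)\mapsto(cA,cB,C,h/c)$ leaves (1) unchanged. The sections of this null set at different values of $h$ are thus invertible linear images of one another. Almost all of them are null by Fubini's theorem, so all of them are. ∎

## 5 Examples

### 5.1 A Rod and a Chain of Masses

Let $N\ge2$ with $q=2N+1$ prime. Let $M$ be the $N\times N$ tridiagonal matrix with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Its eigenvalues are $2+c_j$, where $c_j=2\cos(2\pi j/q)$ for $j=1,\dots,N$. The $c_j$ are conjugate, are linearly independent over $\mathbb Q$, and sum to $-1$. A rational relation $\sum_j k_j(2+c_j)=0$ therefore forces $k_j=2\sum_ik_i$ for every $j$, and hence $k=0$.

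*Heat conduction.* Take $A=-M$ with $N=5$. Place actuators in cells 1 and 2 and sensors in cells 3, 4 and 5, and let $r=1$, $s=0$. In continuous time, any smooth $f$ gives an invisible motion $x=(f,0,0,0,0)$, driven by $w=(\dot f+f,-f)$. The temperature of the first cell is therefore completely ambiguous.

This plant is irreducible with $\delta=0$, and $p=3$ satisfies (4). After sampling at any rational period, only the motions with constant $f$ remain invisible.

*Undamped masses.* Take $\ddot\xi=-M\xi+B_0w$, with forces on $2r$ distinct masses, where $2\le2r<N$ and $s=0$. The eigenvalues are $\pm2\mathrm i\cos(\pi j/q)$, which are the numbers $\pm\mathrm ic_j$ in another order. Each has degree $2N$ over $\mathbb Q$, because it is non-real and its square generates a real field of degree $N$. With rational sensors the plant is thus irreducible, with $\delta=N$. By Theorem 2, $2r+\delta+1$ independent sensors suffice.

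Now measure all $N$ positions and any $2r-1$ velocities. At a regular period, the input $(-1)^tw_0$ sustains the trajectory $(-1)^tx$ with

$$
x=-A^{-1}\tanh(Ah/2)\,Bw_0 .
$$

The matrix multiplying $Bw_0$ is invertible and is a function of $A^2=\operatorname{diag}(-M,-M)$. All positions in $x$ therefore vanish, and some $w_0\neq0$ also annihilates the $2r-1$ measured velocities. So statement 1 fails with $2r+\delta-1$ sensors. For this resonant family, (4) is within one sensor of the best possible bound.

### 5.2 Chemical Plant

Consider the Tennessee Eastman pattern displayed in [1]. Its diagonal is free, and its remaining structure is as follows.

- Inputs $u_1,\dots,u_4$ enter $x_5,\dots,x_8$, respectively.
- States $x_1,\dots,x_4$ are mutually connected, and $x_4\leftrightarrow x_8$. States $x_5$ and $x_7$ feed $x_1,x_2,x_3$, and $x_6$ feeds $x_1$.
- Outputs $y_1,y_2,y_6$ read only $x_5,x_6,x_4$, respectively.
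- The other seven outputs, which we call *wide*, all read $x_1,x_2,x_3$. In addition, $y_3$ reads $x_4,x_7$; $y_4$ reads $x_4,x_8$; $y_5$ reads $x_4$; and $y_{10}$ reads $x_7,x_8$.

The model in [1] is reported to be $(2,4)$-sparse strongly observable. We show that the sampled pattern is generically $(4,4)$-sparse strongly observable, so it tolerates attacks on all four actuators together with two sensors. Removing inputs or adding outputs preserves strong observability. It thus suffices to check all four inputs against any six outputs.

For (E′), at least three of the six outputs are wide, and any three inputs can be routed disjointly to them through $x_1,x_2,x_3$. If $y_1$, $y_2$ or $y_6$ is retained, we send $u_1$, $u_2$ or $u_4$ to it, respectively, and route the other three inputs in this way. Otherwise all six outputs are wide. One of them then reads $x_4$ and can receive $u_4$.

For (S′), at most three outputs read only $x_1,x_2,x_3$, and at most five read only these states and any one given further state. By Hall's theorem, five of any six outputs can be matched to states. The nonempty closed sets are $X=\{1,2,3,4,8\}\cup S$ with $S\subseteq\{5,6,7\}$. For them, $\nu(X,\Gamma_y)\ge5-|\overline X|$ and $\nu(\Gamma_u,\overline X)=|\overline X|$, which gives (S′).

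Generically, the sampled plant is not $(4,5)$-sparse strongly observable. The outputs $y_5,\dots,y_9$ read only $x_1,\dots,x_4$, so (S′) fails for the set of all states. In continuous time the same selection is generically strongly observable: these outputs determine $x_1,\dots,x_4$, whose derivatives determine $x_5,\dots,x_8$. Sampling therefore hurts here, whereas it helped for the rod.

These statements concern generic values of the pattern. We have not checked the particular numerical model used in [1].

## 6 Conclusion

For nonresonant plants and regular periods, sparse strong observability after sampling is decided by the DC gain and by a surplus of sensors on invariant subspaces. For irreducible plants, $2r+2s+\delta+1$ independent sensors leave only constant attacks hidden. For patterns with a free diagonal, the criterion becomes a graph test. An exact criterion for general resonant plants, the case of direct feedthrough, and lower bounds on the noise margin are not addressed here.

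## References

[1] M. Showkatbakhsh, Y. Shoukry, S. Diggavi, P. Tabuada. Securing state estimation under sensor and actuator attacks: Theory and design. arXiv:1904.01869, 2019.

[2] H. Fawzi, P. Tabuada, S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Autom. Control*, 59(6), 2014.

[3] M. L. J. Hautus. Strong detectability and observers. *Linear Algebra Appl.*, 50, 1983.

[4] J. W. van der Woude. A graph-theoretic characterization for the rank of the transfer matrix of a structured system. *Math. Control Signals Syst.*, 4, 1991.

[5] T. Boukhobza, F. Hamelin, S. Martinez-Martinez. State and input observability for structured linear systems: A graph-theoretic approach. *Automatica*, 43, 2007.

[6] F. Pasqualetti, F. Dörfler, F. Bullo. Attack detection and identification in cyber-physical systems. *IEEE Trans. Autom. Control*, 58(11), 2013.

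[7] S. Sundaram, C. N. Hadjicostis. Distributed function calculation via linear iterative strategies in the presence of malicious agents. *IEEE Trans. Autom. Control*, 56(7), 2011.

[8] K. J. Åström, P. Hagander, J. Sternby. Zeros of sampled systems. *Automatica*, 20, 1984.

[9] Y. Hayakawa, S. Hosoe, M. Ito. On the limiting zeros of sampled multivariable systems. *Syst. Control Lett.*, 2, 1983.

[10] J. W. Grizzle, M. H. Shor. Sampling, infinite zeros and decoupling of linear systems. *Automatica*, 24, 1988.

[11] E. J. Davison, S. H. Wang. Properties and calculation of transmission zeros of linear multivariable systems. *Automatica*, 10, 1974.

[12] M. Naghnaeian, N. Hirzallah, P. G. Voulgaris. Dual rate control for security in cyber-physical systems. arXiv:1504.07586, 2015.

[13] J. Kim, G. Park, H. Shim, Y. Eun. A zero-stealthy attack for sampled-data control systems via input redundancy. arXiv:1801.03609, 2018.

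[14] K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[15] R. H. Middleton, G. C. Goodwin. *Digital Control and Estimation: A Unified Approach*. Prentice Hall, 1990.

[16] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

[17] C.-T. Lin. Structural controllability. *IEEE Trans. Autom. Control*, 19(3), 1974.

## Appendix

**Proof of Lemma 1.** Let $(\lambda_i)_{i\in I}$ be linearly independent over $\mathbb Q$. Distinct monomials in the $e^{\lambda_ih}$ are exponential functions of $h$ with distinct exponents. A nonzero polynomial in them is therefore a nonzero entire function, which has countably many zeros. Since $F$ is countable, there are only countably many polynomials to consider.

The second claim is the Lindemann–Weierstrass theorem [16], applied to the numbers $\lambda_ih$. It states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent over the algebraic numbers. ∎

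**Proof of Lemma 3.** For any subspace $\mathcal W$, the space $(\mathcal X+\mathcal X')\cap\mathcal W$ contains $(\mathcal X\cap\mathcal W)+(\mathcal X'\cap\mathcal W)$. Hence $\mathcal X\mapsto\dim(\mathcal X\cap\mathcal W)$ is supermodular. The function $\rho$ is submodular, being the rank function of a set of vectors over $\mathbb Q$. Therefore

$$
\operatorname{ex}(\mathcal X+\mathcal X')+\operatorname{ex}(\mathcal X\cap\mathcal X')\ge\operatorname{ex}(\mathcal X)+\operatorname{ex}(\mathcal X').
$$

A sum of maximizers is thus a maximizer, and $\mathcal X^*$ is the sum of all of them.

The eigenvectors can be chosen over the splitting field of the characteristic polynomial over $F$. Its Galois group permutes the eigenlines. It preserves ranks, rational linear relations, and the subspaces $\mathcal K$ and $\mathcal B$. It therefore preserves the excess and fixes $\mathcal X^*$. If the polynomial is irreducible, the group is transitive on the eigenlines, so $\mathcal X^*$ contains all of them or none. ∎

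**Proof of Proposition 1.** For almost every $A$, the free entries are algebraically independent over the field generated by the entries of $B$ and $C$. Fix such an $A$, and suppose that $\kappa=A_{11}$ is free. Then $F=F_0(\kappa)$, where $F_0$ is generated by all the other entries and $\kappa$ is transcendental over $F_0$. Write

$$
\det(\sigma I-A)=P(\sigma)-\kappa Q(\sigma),\qquad P,Q\in F_0[\sigma].
$$

Lin's theorem [17] states that a pattern pair $(A,b)$ is generically controllable if every state is reachable from the input and $[A\ \ b]$ has generic rank $n$. With its dual, it shows that $(A,e_1,e_1^T)$ is minimal, where $e_1$ is the first coordinate vector. The transfer function of this system is $Q/(P-\kappa Q)$, so $P$ and $Q$ are coprime. Having degree one in $\kappa$, the polynomial $P-\kappa Q$ is then irreducible in $F_0[\sigma,\kappa]$. By Gauss's lemma it is irreducible over $F$.

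Extend the valuation $-\deg_\kappa$ from $F$ to the splitting field. Every coefficient of the characteristic polynomial has valuation at least $-1$. The trace has valuation exactly $-1$, so some eigenvalue has valuation at most $-1$. If exactly $j$ eigenvalues have negative valuation, their product is the unique term of least valuation in the $j$-th elementary symmetric function. That valuation is at least $-1$, which forces $j=1$.

Suppose that $\sum_i k_i\lambda_i=0$ with rational $k_i$ and, say, $k_1\ne0$. Apply a Galois automorphism that sends $\lambda_1$ to the eigenvalue of negative valuation. The resulting sum has exactly one term of negative valuation and cannot vanish. Hence $\delta=0$. ∎

**Proof of Lemma 4.** The coefficients of the characteristic polynomial are algebraically independent polynomials in the free entries, as one sees by restricting to diagonal matrices. If the free entries are algebraically independent over $\mathbb Q$, so are these coefficients, and so are the eigenvalues. This proves the first claim. We prove the second in four steps.

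*Step 1: one matrix suffices.* Fix integers $d,k,l$ with $k\ge1$ and $k+l\ge d$. Consider the pairs $(A,\mathcal X)$ in which $A$ is a complex matrix with the given pattern and $\mathcal X$ is an invariant subspace with

$$
\dim\mathcal X=d,\qquad \dim(\mathcal X\cap\mathcal K)\ge k,\qquad \dim(\mathcal X\cap\mathcal B)\ge l .
$$

These pairs form a Zariski closed set. Since the Grassmannian is projective, its projection to the matrices $A$ is Zariski closed. The matrices that violate (S) form a finite union of such projections. It is therefore enough to find one matrix that satisfies (S).

*Step 2: minors of the eigenvector matrix.* Write $J\preceq I$ if some bijection $J\to I$ sends each state to a state reachable from it, possibly itself. This relation is transitive.

Let $\Omega$ be a small ball around $\operatorname{diag}(1,\dots,n)$ in the real pattern space. For $A\in\Omega$, let column $j$ of $V$ be the eigenvector whose eigenvalue is near $j$, normalized by $V_{jj}=1$. Then $V$ is analytic in $A$. The states reachable from $j$ form a closed set, and the restriction of $A$ to that set has an eigenvalue near $j$. Column $j$ is therefore supported on that set. Consequently, $\det V_{I,J}=0$ unless $J\preceq I$.

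We show that $\det V_{I,J}$ is not identically zero when $J\preceq I$. Add up the paths given by the bijection to form an integer flow, and cancel its cycles. What remains is supported on an acyclic subgraph $H$. It decomposes into paths that define a bijection $\pi:J\setminus I\to I\setminus J$. Extend $\pi$ by the identity on $I\cap J$.

Set the off-diagonal entries outside $H$ to zero, and write $d_j=A_{jj}$. The eigenvalues are now the $d_j$, and back substitution gives

$$
V_{ij}=\sum_{j=k_0\to\dots\to k_\ell=i}\ \prod_{\mu=1}^{\ell}\frac{A_{k_\mu k_{\mu-1}}}{d_j-d_{k_\mu}},
$$

where the sum runs over paths in $H$. It suffices to show that $\det V_{I,J}$ is a nonzero rational function of the remaining entries.

For each $j\in J\setminus I$, substitute $d_{\pi(j)}=d_j-\epsilon$ and multiply column $j$ by $\epsilon$. In the columns indexed by $J$, the only denominators that vanish at $\epsilon=0$ are the $d_j-d_{\pi(j)}$ with $j\in J\setminus I$. At $\epsilon=0$, each column $j\in J$ thus retains exactly the paths through $\pi(j)$. It vanishes in the rows not reachable from $\pi(j)$ in $H$. It is nonzero in row $\pi(j)$, since different paths carry different monomials. In a topological order of $H$, the limiting matrix is triangular with nonzero diagonal, as required.

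We can therefore fix a nonresonant $A_0\in\Omega$ for which $\det V_{I,J}\ne0$ exactly when $J\preceq I$.

*Step 3: monotonicity.* Let $\Delta$ be a generic real diagonal matrix. Then $A_1=\Delta A_0\Delta^{-1}$ has the given pattern, and its invariant subspaces are $\mathcal E_J=\operatorname{im}(\Delta V_{\cdot,J})$. Let $\mathcal W=\ker P$ be either $\mathcal K$ or $\mathcal B$.

In the Cauchy–Binet expansion of a minor of $P\Delta V_{\cdot,J}$, different terms carry different monomials in $\Delta$. The rank of this matrix is thus the largest size of a set that indexes both independent columns of $P$ and independent rows of $V_{\cdot,J}$. By Step 2, the independent sets of rows are the subsets of the sets $I\succeq J$. Hence

$$
\dim(\mathcal E_J\cap\mathcal W)=|J|-\max_{I\succeq J}\operatorname{rank}P_{\cdot,I}.
$$

By transitivity, $J\preceq J'$ implies $\operatorname{ex}(\mathcal E_J)\le\operatorname{ex}(\mathcal E_{J'})$.

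*Step 4: $A_1$ satisfies (S).* Let $\mathcal X^*=\mathcal E_J$ be the subspace given by Lemma 3 for $A_1$. Suppose that an edge $j\to i$ leaves $J$. Then $J'=(J\setminus\{j\})\cup\{i\}$ satisfies $J\preceq J'$. So $\mathcal E_{J'}$ is a maximizer not contained in $\mathcal X^*$, which is impossible. Hence $J$ is closed and $\mathcal X^*=\mathbb C^J$.

Since $\operatorname{ex}(\mathcal X^*)\ge0$ and (S) holds on closed sets, $\mathcal X^*\cap\mathcal K=0$. It follows that the maximal excess is $0$. A subspace violating (S) would have nonnegative excess, and so would lie in $\mathcal X^*$. It would then meet $\mathcal K$ trivially, which is a contradiction. ∎
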